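\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Landing Probabilities of Tensor Random Walks in Hypergraphs:\\ A Short Proof of the State Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chien, Li and Milenkovic that, on a two-block hypergraph stochastic block model of order $d$, the mean-field centroid distance of a tensor random walk is governed by two recurrences of dimension $d-1$. The earlier argument builds a system with $2^{d-1}$ states and then reduces it. We instead sum the update rule over the histories whose last $j$ vertices lie in a given block. This yields one scalar identity, and the two recurrences are its sum and its difference over the blocks. The identity also gives concentration under a weaker density assumption, and shows that the constants conjectured by those authors for large $d$ are exact during the first $d-1$ steps.
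\end{abstract}

\section{Introduction}

The landing probability (LP) of a vertex measures how much of a random walk sits at that vertex after a given number of steps. Seed-set expansion methods start a walk inside a community and rank vertices by a weighted sum of their LPs. Kloumann, Ugander and Kleinberg~\cite{KUK} proposed to weight each step by the gap between the average LPs inside and outside the community. For a symmetric two-block stochastic block model they found that this choice recovers personalized PageRank.

Random walks on hypergraphs (RWoHs) come in several forms. One may replace hyperedges by cliques and walk on the resulting graph~\cite{ZHS}, or use the adjacency tensor to drive a walk that remembers its last $d-1$ vertices~\cite{WBG}. Chien, Li and Milenkovic~\cite{CLM} carried out the mean-field analysis of both forms. The clique-expansion case is a two-state computation. Their main theorem~\cite[Theorem~3.4]{CLM} treats the tensor case, and expresses the gap through two linear recurrences of dimension $d-1$.

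The proof in~\cite{CLM} has three stages. An induction shows that the state vector is constant on each of the $2^{d-1}$ patterns of block labels. The transition matrix between patterns is then written down, using binary expansions as indices. Finally, two families of patterned row vectors are multiplied against this matrix; the products are given for $d=3$ and indicated for general $d$. We know of no other proof. Recent work on hypergraph walks with memory~\cite{Cui} addresses stationary behavior and convergence, and does not consider this theorem.

The purpose of this note is to show that the system of label patterns can be skipped altogether. Our contributions are the following.
\begin{itemize}
\item We prove the theorem for all $d\ge3$ at once by a single summation (Lemma~\ref{lem:run}). The proof needs no induction and no matrix computation, and it cites no earlier result.
\item The summation does not use the sizes of the blocks or any symmetry of the state vector. It therefore covers unequal blocks, and it applies to the sampled hypergraph as well. This gives concentration when $nq/\log n\to\infty$, where~\cite{CLM} assumes $nq^2/\log n\to\infty$.
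\item We show that the formula of~\cite[Conjecture~3.1]{CLM} holds exactly for steps $1\le k\le d-1$.
\end{itemize}

The ingredients have precedents. Up to scaling, our $\beta_j$ and $\zeta_j$ are the linear functionals chosen in~\cite{CLM}. Splitting the weights into a $q$ part and a $p-q$ part is implicit in their matrices, and explicit for $d=3$ in a commented-out passage of their arXiv source. Recording only the current run of equal symbols is a standard device in the theory of runs~\cite{FK} and of persistent random walks~\cite{CCHV}. What we add is the observation that these quantities can be defined, and their recurrence read off, directly on tuples of vertices.

Section~2 fixes notation, and Section~3 describes the model and states the results. Section~4 contains the whole proof of the main theorem. The Supplement proves the remaining statements, none of which is used in Section~4.

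\section{Preliminaries}

\subsection{Random walks on hypergraphs}

Let $V$ be a set of $n$ vertices, fix $d\ge3$, and put $m=d-1$. As in~\cite{CLM}, hyperedges are multisets of $d$ vertices, recorded in a symmetric $0/1$ tensor $\mathbf A$ of order $d$. For $u=(u_1,\dots,u_m)\in V^m$ and $v\in V$ we abbreviate $A_{u_1,\dots,u_m,v}$ to $A_{u,v}$.

\textbf{Clique-expansion RWoHs} use the matrix $A^{(ce)}_{v,v'}=\sum_{z\in V^{d-2}}A_{z,v,v'}$. Their state is a row vector indexed by $V$, and their LPs are its normalized entries:
\[
y_{ce}^{(k+1)}=y_{ce}^{(k)}\mathbf A^{(ce)},\qquad x^{(k)}_{v;ce}=y^{(k)}_{v;ce}/\|y^{(k)}_{ce}\|_1 .
\]

\textbf{Tensor RWoHs} have a state $y^{(k)}$ indexed by \emph{histories} $u\in V^m$. A step drops the oldest vertex and appends a new one, and the LP of $v$ is the share of the mass on histories ending in $v$:
\begin{equation}\label{eq:walk}
y^{(k+1)}_{u_2,\dots,u_m,v}=\sum_{u_1\in V}y^{(k)}_u A_{u,v},\qquad
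x^{(k)}_v=\frac{1}{\|y^{(k)}\|_1}\sum_{u:\,u_m=v}y^{(k)}_u .
\end{equation}
Symbols without the label $ce$ always refer to the tensor walk.

\subsection{Seed-set expansion based on LPs}

Let $V=V_0\sqcup V_1$, where $V_0$ is the block containing the seeds. The \emph{centroids} of the LPs are
\[
a^{(k)}=\frac1{|V_0|}\sum_{v\in V_0}x_v^{(k)},\qquad b^{(k)}=\frac1{|V_1|}\sum_{v\in V_1}x_v^{(k)} .
\]
The discriminant of~\cite{KUK} scores a vertex $v$ by $\sum_k(a^{(k)}-b^{(k)})x_v^{(k)}$, so the quantity to be determined is the \emph{centroid distance} $a^{(k)}-b^{(k)}$.

\section{Statistical characterization of LPs}

We work with the model of~\cite{CLM}.

\begin{definition}[$d$-hSBM]
Let $0<q<p\le1$ and $|V_0|=|V_1|=n/2$. In the $d$-hSBM$(n,p,q)$, each multiset of $d$ vertices is a hyperedge independently, with probability $p$ if its vertices all lie in one block and with probability $q$ otherwise.
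\end{definition}

The definition in~\cite{CLM} also admits odd $n$, but the formulas there presuppose equal blocks: at $k=0$ the main theorem reads $1/|V_0|=2/n$. Remark~\ref{rem:unequal} gives the exact answer for any block sizes.

\subsection{Mean-field LPs}

The tensor walk starts with unit mass on one history, whose entries are drawn independently and uniformly from $V_0$. The clique-expansion walk starts with unit mass on a uniform vertex of $V_0$. The \emph{mean-field} walks are obtained by replacing $\mathbf A$ and the initial state by their expectations, and their quantities carry a bar. Thus $\bar y^{(0)}$ is the uniform probability vector on $V_0^m$, and
\begin{equation}\label{eq:mf}
\bar y^{(k+1)}_{u_2,\dots,u_m,v}=\sum_{u_1\in V}\bar y^{(k)}_u\,\E A_{u,v}.
\end{equation}
Both $\bar y^{(0)}$ and the right side of~\eqref{eq:mf} depend on the last vertex only through its block. Hence the centroids $\bar a^{(k)}$ and $\bar b^{(k)}$ are also the common values of $\bar x_v^{(k)}$ on $V_0$ and on $V_1$. We write $\bar w_k=\bar a^{(k)}-\bar b^{(k)}$.

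\subsection{Centroid distances and concentration}

For comparison, we first recall the clique-expansion result. Supplement~\ref{app:ce} has its brief proof.

\begin{theorem}[{\cite[Theorem~3.2]{CLM}}]\label{thm:ce}
Put $\alpha=\frac{p-q}{p+(2^{d-1}-1)q}$. In the $d$-hSBM$(n,p,q)$, the LP $\bar x^{(k)}_{v;ce}$ has a common value $\bar a_{ce}^{(k)}$ on $V_0$ and a common value $\bar b_{ce}^{(k)}$ on $V_1$. These start from $2/n$ and $0$, and satisfy
\[
\begin{bmatrix}\bar a_{ce}^{(k+1)}\\ \bar b_{ce}^{(k+1)}\end{bmatrix}
=\frac12\begin{bmatrix}1+\alpha&1-\alpha\\1-\alpha&1+\alpha\end{bmatrix}
\begin{bmatrix}\bar a_{ce}^{(k)}\\ \bar b_{ce}^{(k)}\end{bmatrix}.
\]
In particular, $\bar a_{ce}^{(k)}-\bar b_{ce}^{(k)}=\frac2n\alpha^k$.
\end{theorem}

The main theorem is the tensor counterpart. It involves the $m\times m$ matrices
\[
B=\begin{bmatrix}
0&0&\cdots&0&p-q\\
q&0&\cdots&0&p-q\\
0&q&\cdots&0&p-q\\
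\vdots&&\ddots&&\vdots\\
0&0&\cdots&q&p-q
\end{bmatrix},\qquad
Z=\begin{bmatrix}
2q&0&\cdots&0&p-q\\
q&0&\cdots&0&p-q\\
0&q&\cdots&0&p-q\\
\vdots&&\ddots&&\vdots\\
0&0&\cdots&q&p-q
\end{bmatrix},
\]
which differ only in the top left entry.

\begin{theorem}[{\cite[Theorem~3.4]{CLM}}]\label{thm:main}
For the tensor walk on the $d$-hSBM$(n,p,q)$ with $d\ge3$, and for every $k\ge0$,
\[
\bar w_k=\frac2n\,\frac{\beta_1(k)}{\zeta_1(k)},
\]
where the column vectors $\beta=(\beta_1,\dots,\beta_m)^T$ and $\zeta=(\zeta_1,\dots,\zeta_m)^T$ are determined by
\[
\beta(k+1)=\frac n2B\beta(k),\qquad \zeta(k+1)=\frac n2Z\zeta(k),\qquad
\beta(0)=\zeta(0)=\frac4{n^2}(1,\dots,1)^T .
\]
\end{theorem}

We record three consequences, proved in Supplements~\ref{app:ratio}--\ref{app:conc}. The first implies that the tensor walk separates the centroids more than clique expansion does at every step $k\ge1$, because $\frac{p-q}{p+q}>\alpha$.

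\begin{corollary}[{\cite[Theorem~3.5]{CLM}}]\label{cor:ratio}
For all $k\ge0$ we have $\bar w_{k+1}\ge\frac{p-q}{p+q}\bar w_k$, and hence $\bar w_k\ge\frac2n\bigl(\frac{p-q}{p+q}\bigr)^k$.
\end{corollary}

The second concerns a formula offered in~\cite{CLM} as an approximation for large $d$, with conjectured constants.

\begin{corollary}\label{cor:large}
Let $1\le k\le d-1$. If $p\ne2q$, then
\[
\bar w_k=\frac2n\,\frac{C_3p^k}{C_1(2q)^k+C_2p^k},\qquad
C_1=\frac{-q}{p-2q},\quad C_2=\frac{p-q}{p-2q},\quad C_3=\frac{p-q}{p}.
\]
If $p=2q$, then $\bar w_k=\frac2n\cdot\frac1{k+2}$.
\end{corollary}

Consequently $\lim_{k\to\infty}\lim_{d\to\infty}\frac n2\bar w_k=\max\{0,1-2q/p\}$, which is a precise form of the phase transition at $p=2q$ observed in~\cite{CLM}. The third consequence relates the mean field to the sampled hypergraph, and strengthens~\cite[Lemma~3.6]{CLM}.

\begin{lemma}\label{lem:conc}
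Fix $d$, $k$, the ratio $p/q>1$ and $\epsilon>0$, and suppose that $nq/\log n\to\infty$. With probability $1-o(1)$,
\[
|a^{(k)}-b^{(k)}-\bar w_k|\le\epsilon\,\bar w_k .
\]
\end{lemma}

\section{Proofs}

For $i\in\{0,1\}$ and $0\le j\le m$, consider the histories whose last $j$ vertices lie in $V_i$, and their total mass:
\[
S_{i,j}=V^{m-j}\times V_i^{\,j},\qquad r_{i,j}(k)=\sum_{u\in S_{i,j}}\bar y^{(k)}_u .
\]

\begin{lemma}\label{lem:run}
For $1\le j\le m$ and $k\ge0$,
\begin{equation}\label{eq:run}
r_{i,j}(k+1)=|V_i|\,\bigl(q\,r_{i,j-1}(k)+(p-q)\,r_{i,m}(k)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The new history $(u_2,\dots,u_m,v)$ lies in $S_{i,j}$ exactly when $u\in S_{i,j-1}$ and $v\in V_i$. Summing~\eqref{eq:mf} over $S_{i,j}$ therefore gives
\begin{equation}\label{eq:sum}
r_{i,j}(k+1)=\sum_{u\in S_{i,j-1}}\bar y^{(k)}_u\sum_{v\in V_i}\E A_{u,v}.
\end{equation}
For $v\in V_i$ we have $\E A_{u,v}=q+(p-q)\ind[u\in S_{i,m}]$. Since $S_{i,m}\subseteq S_{i,j-1}$, this is~\eqref{eq:run}.
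\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0\le j\le m$ put
\[
\beta_j=\frac4{n^2}(r_{0,j}-r_{1,j}),\qquad \zeta_j=\frac4{n^2}(r_{0,j}+r_{1,j}).
\]
As $|V_0|=|V_1|=n/2$, subtracting and adding the cases $i=0,1$ of~\eqref{eq:run} shows that both $f=\beta$ and $f=\zeta$ satisfy
\[
f_j(k+1)=\frac n2\bigl(q\,f_{j-1}(k)+(p-q)f_m(k)\bigr),\qquad 1\le j\le m .
\]
The total mass is $r_{0,0}=r_{1,0}=r_{0,1}+r_{1,1}$, so $\beta_0=0$ and $\zeta_0=2\zeta_1$. With these values, the last display is row $j$ of the recurrence for $B$ and for $Z$, respectively. The initial unit mass lies on $V_0^m$, so $\beta_j(0)=\zeta_j(0)=4/n^2$ for $j\ge1$. Finally, $r_{i,1}$ is the mass of the histories ending in $V_i$, whence
\[
\bar w_k=\frac2n\,\frac{r_{0,1}(k)-r_{1,1}(k)}{r_{0,1}(k)+r_{1,1}(k)}=\frac2n\,\frac{\beta_1(k)}{\zeta_1(k)}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:unequal}
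The proof of Lemma~\ref{lem:run} did not use the block sizes. For any two nonempty blocks, and in particular for odd $n$, the centroid distance is
\[
\bar w_k=\frac{r_{0,1}(k)/|V_0|-r_{1,1}(k)/|V_1|}{r_{0,1}(k)+r_{1,1}(k)}.
\]
Here the masses are computed from~\eqref{eq:run}, with $r_{i,0}=r_{0,1}+r_{1,1}$ and with $r_{0,j}(0)=1$, $r_{1,j}(0)=0$ for $j\ge1$.
\end{remark}

\appendix
\section*{Supplement}

\section{Clique-expansion RWoHs: Proof of Theorem~\ref{thm:ce}}\label{app:ce}

This is the computation of~\cite{CLM} in condensed form. Write $v\sim v'$ when $v$ and $v'$ share a block. Then
\[
\E A^{(ce)}_{v,v'}=q\,n^{d-2}+(p-q)(n/2)^{d-2}\ind[v\sim v'].
\]
Every row has the same sum, $(n/2)^{d-1}\bigl(p+(2^{d-1}-1)q\bigr)$. Dividing by it gives
\[
\bar x^{(k+1)}_{v;ce}=\frac{1-\alpha}{n}+\frac{2\alpha}n\sum_{v'\sim v}\bar x^{(k)}_{v';ce},
\]
which depends only on the block of $v$. The same is true at step $0$, where the values are $2/n$ and $0$. Since $\bar a^{(k)}_{ce}+\bar b^{(k)}_{ce}=2/n$, the display is the stated recurrence. Subtracting its two rows shows that each step multiplies the centroid distance by $\alpha$. \qed

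\section{Proof of Corollary~\ref{cor:ratio}}\label{app:ratio}

The entries of $\beta(k)$ are nonnegative, because those of $B$ and $\beta(0)$ are. The last row of $B$ dominates the first entrywise and $\beta_m(0)=\beta_1(0)$, so $\beta_m(k)\ge\beta_1(k)$ for all $k$. Also $\zeta_m(k)\le\zeta_1(k)$, because $S_{i,m}\subseteq S_{i,1}$. The first rows of the recurrences now give
\[
\beta_1(k+1)\ge\frac n2(p-q)\beta_1(k),\qquad 0<\zeta_1(k+1)\le\frac n2(p+q)\zeta_1(k).
\]
Divide these inequalities, and iterate from $\bar w_0=2/n$. \qed

\section{Large $d$ regime: Proof of Corollary~\ref{cor:large}}\label{app:large}

By~\eqref{eq:run} and induction on $k$, we have $r_{0,j}(k)=(np/2)^k$ and $r_{1,j}(k)=0$ whenever $k<j\le m$. Divide $\beta(k)$ and $\zeta(k)$ by $\frac4{n^2}(\frac n2)^k$, which leaves $\bar w_k$ unchanged. In this scaling $\beta_m(k-1)=\zeta_m(k-1)=p^{k-1}$ for $1\le k\le m$. For these $k$, the first rows of the recurrences become
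\[
\beta_1(k)=(p-q)p^{k-1}=C_3p^k,\qquad \zeta_1(k)=2q\,\zeta_1(k-1)+(p-q)p^{k-1},\qquad \zeta_1(0)=1 .
\]
If $p\ne2q$, the solution is $\zeta_1(k)=C_1(2q)^k+C_2p^k$, since $C_1+C_2=1$ and $C_2(p-2q)=p-q$. If $p=2q$, then $\zeta_1(k)=(1+k/2)p^k$ and $\beta_1(k)=p^k/2$. \qed

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

We follow the method of~\cite{KUK,CLM}, with Chernoff's bound in place of Hoeffding's. If $X$ is a sum of independent Bernoulli variables and $0<\gamma<1$, then $\mathbb P(|X-\E X|\ge\gamma\E X)\le2e^{-\gamma^2\E X/3}$; see~\cite[Chapter~4]{MU}.

Fix $\gamma\in(0,1)$. For a given history $u$, distinct vertices $v$ give distinct multisets $\{u_1,\dots,u_m,v\}$. So $\sum_{v\in V_i}A_{u,v}$ is a sum of independent Bernoulli variables, with mean at least $nq/2$. With probability at least $1-4n^me^{-\gamma^2nq/6}=1-o(1)$, all $2n^m$ of these sums lie within a factor $1\pm\gamma$ of their means. Assume that they do.

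Define $\hat r_{i,j}$ like $r_{i,j}$, with $y$ in place of $\bar y$. By~\eqref{eq:walk}, the identity~\eqref{eq:sum} holds for $\hat r$, $y$ and $\mathbf A$. Hence $\hat r$ satisfies~\eqref{eq:run} up to a factor in $[1-\gamma,1+\gamma]$. All coefficients are nonnegative, $\hat r_{i,0}=\hat r_{0,1}+\hat r_{1,1}$, and $\hat r(0)=r(0)$ for every choice of seeds in $V_0$. By induction on $k$,
\[
(1-\gamma)^kr_{i,j}(k)\le\hat r_{i,j}(k)\le(1+\gamma)^kr_{i,j}(k).
\]
Taking ratios, $a^{(k)}$ and $b^{(k)}$ have relative error at most $\delta=\bigl(\frac{1+\gamma}{1-\gamma}\bigr)^k-1$. By Corollary~\ref{cor:ratio},
\[
|a^{(k)}-b^{(k)}-\bar w_k|\le\delta\,(\bar a^{(k)}+\bar b^{(k)})=\frac{2\delta}n\le\delta\Bigl(\frac{p+q}{p-q}\Bigr)^k\bar w_k .
\]
Since $k$ and $p/q$ are fixed, a small enough constant $\gamma$ makes the right side at most $\epsilon\bar w_k$. \qed

\end{document}
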